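\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\begin{center}
\begin{Large}The optimal order of Euclidean distance and maximum likelihood retractions\end{Large}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Heaton and Himmelmann showed that one maximum likelihood estimate, taken at suitable data, follows the Fisher geodesics of a statistical model to second order. We prove that $k$ estimates give an explicit smooth retraction of order $k+1$ on every smooth model, using no other information about the model. If the tangent space at the starting point is also known, then $k\geq 2$ estimates give order $k+2$. The same holds for closest points on submanifolds of $\R^n$.

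Both orders are optimal for every $k$. No deterministic method which evaluates the estimator $k$ times near the starting point has a better worst-case order, even if it chooses its data adaptively.
\end{abstract}

\section{Introduction}

A local method for optimizing over a manifold $\M\subset\R^n$ needs a way to turn a tangent vector $v$ at $p$ into a new point of $\M$. The exponential map does this canonically, but it is rarely available, and so it is replaced by a \textit{retraction}. The \textit{order} of a retraction (Definition \ref{def:order}) measures how closely it follows geodesics. Two constructions of order two require only the ability to project onto $\M$. Absil and Malick \cite{AM} take the closest point to $p+v$. For statistical models with the Fisher metric, Heaton and Himmelmann \cite{HH} take the maximum likelihood estimate for the data $p+v+v^2/(4p)$. They also propose computing such projections by homotopy continuation.

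Higher order is harder to obtain. Zhang \cite{Zhang} showed that the closest point retraction and its variant based on Newton's method are in general not of third order, and the alternating projections of \cite{CHH} again give second-order retractions. Gawlik and Leok \cite{GL} reach high orders on unitary groups, Grassmannians and Stiefel manifolds by projecting polynomials designed for these manifolds. If equations for $\M$ and their derivatives are at hand, one can also integrate the geodesic equation to any order and project the result \cite[Ch.~IV]{HLW}. Gutman and Lobo \cite{GuLo} name the supply of higher-order retractions as one of two obstacles to implementing higher-order Riemannian optimization.

We ask what can be achieved on an arbitrary manifold from the projection alone. The basic observation is that the acceleration of a geodesic is a normal vector, so adding a small multiple of it to a point of the geodesic does not change the projection. For the right multiple, the first unknown Taylor coefficient of the geodesic cancels from the sum. We can then write down the data without knowing this coefficient, and the projection tells us what it is. The quadratic data of \cite{HH} are the first instance of this cancellation.

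In Section \ref{sec:projection} we repeat the cancellation and prove Theorem \ref{thm:upper}: $k$ projections give a retraction of order $k+1$. The case $k=1$ is the result of \cite{AM} and \cite[Thm.~3]{HH}. In Section \ref{sec:tangent} we allow the use of $T_p\M$, and Theorem \ref{thm:upper-tangent} gives order $k+2$ for $k\geq2$. In particular, a second projection doubles the order from two to four. Section \ref{sec:lower} proves in Theorems \ref{thm:lower} and \ref{thm:lower-tangent} that neither order can be improved. All four theorems hold both for Euclidean distance and for maximum likelihood.

\section{Retractions by Repeated Projection}\label{sec:projection}

Throughout, $\M\subset\R^n$ is a smooth embedded submanifold. Products, quotients and functions of vectors are taken coordinatewise, while $a\cdot b$ and $|a|$ denote the standard inner product and norm. We treat two cases together. Each comes with a metric, a \textit{projection} $\pi$, and a covariant acceleration $A[c]$ for curves $c$ in the ambient space.
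\begin{itemize}
\item In the \textit{Euclidean case} the metric is the standard one, $\pi(u)$ is the point of $\M$ closest to $u$, and $A[c]=\ddot c$.
\item In the \textit{statistical case} $\M$ lies in the open probability simplex $\Delta_{n-1}$, and $\R^n_{>0}$ carries the Fisher metric $\langle a,b\rangle_x=\sum_i a_ib_i/x_i$. The point $\pi(u)$ maximizes $\ell_u(q)=\sum_i u_i\log q_i$ over $q\in\M$. The only nonzero Christoffel symbols are $\Gamma^i_{ii}=-1/(2x_i)$, so $A[c]=\ddot c-\dot c^2/(2c)$.
\end{itemize}
Normal spaces $N_q\M$ refer to the metric of the case at hand. A curve $\gamma$ in $\M$ is a geodesic exactly when $A[\gamma]\in N_\gamma\M$. We write $\gamma(t)=\exp_p(tv)$ and denote its Taylor coefficients by $\gamma_0=p$, $\gamma_1=v$, $\gamma_2,\dots$. Each $\gamma_i$ is smooth in $(p,v)$ and homogeneous of degree $i$ in $v$.

\begin{definition}\label{def:order}
A \emph{retraction of order $r\geq1$} is a smooth map $(p,v)\mapsto R_p(v)\in\M$, defined near the zero section of $T\M$, such that $R_p(v)=\exp_p(v)+O(|v|^{r+1})$ locally uniformly in $p$.
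\end{definition}

The results we start from are the following.

\begin{theorem}[\cite{AM}, {\cite[Thm.~3]{HH}}]\label{thm:known}
The map $\pi(p+v)$ in the Euclidean case and the map $\pi(p+v+v^2/(4p))$ in the statistical case are retractions of order two.
\end{theorem}

To compare upper and lower bounds we need constants which are uniform in $\M$. A \textit{compact family} consists of manifolds $\M_\omega$ with base points $p_\omega$, depending smoothly on a finite-dimensional parameter $\omega$ which is then restricted to a compact set. Smooth dependence means that $\{(\omega,q):q\in\M_\omega\}$ is an embedded submanifold on which $\omega$ is a submersion. In Sections \ref{sec:projection} and \ref{sec:tangent} the parameter can be carried along as one more smooth variable, so all neighborhoods and constants there are uniform on compact families.

We first record the standard local description of $\pi$. The tubular neighborhood argument is the one used in \cite{HH}.

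\begin{lemma}\label{lem:projection}
Each $p\in\M$ has neighborhoods $U,W\subset\R^n$ such that for $u\in U$ the point $\pi(u)$ exists, is unique, depends smoothly on $u$, and is the only $q\in\M\cap W$ with $u-q\in N_q\M$. At $q\in\M\cap U$, the differential $d\pi_q$ is the orthogonal projection onto $T_q\M$.
\end{lemma}

\begin{proof}
Every optimizer $q$ satisfies $u-q\in N_q\M$. In the statistical case this holds because $\langle u-q,\nu\rangle_q=d\ell_u(\nu)-\sum_i\nu_i$, and $\sum_i\nu_i=0$ for $\nu\in T_q\M$.

As $u\to p$, the points $q\in\M$ whose objective value is at least as good as that of $p$ converge uniformly to $p$. In the Euclidean case this is the triangle inequality. In the statistical case put $\bar u=u/\sum_i u_i$. Pinsker's inequality gives $\frac12\|\bar u-q\|_1^2\leq \mathrm{KL}(\bar u\|q)\leq\mathrm{KL}(\bar u\|p)\to0$. Since $\M$ is locally compact, an optimizer exists, and all optimizers are close to $p$.

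By the inverse function theorem, $(q,w)\mapsto q+w$ maps a neighborhood of $(p,0)$ in the normal bundle diffeomorphically onto a neighborhood of $p$. Hence $\pi$ is the first component of the inverse map, and the remaining claims follow.
\end{proof}

\subsection{One order for each projection}

\textbf{Cancelling a Taylor coefficient.} Let $j\geq2$. For vectors $a=(a_0,\dots,a_{j-1})$ put $c_a(t)=\sum_i a_it^i$, and let $U_j(a;t)$ be the Taylor polynomial of degree $j$ at $t=0$ of
\[
c_a(t)-\frac{t^2}{j(j-1)}\,A[c_a](t).
\]
This expression does not involve $\M$.

\begin{lemma}\label{lem:ladder}
If $a=(\gamma_0,\dots,\gamma_{j-1})$, then $\pi(U_j(a;t))=\gamma(t)+O(t^{j+1})$.
\end{lemma}

\begin{proof}
Put $u^*=\gamma-\frac{t^2}{j(j-1)}A[\gamma]$. By Lemma \ref{lem:projection}, $\pi(u^*(t))=\gamma(t)$ for small $t$. We have
\[
\gamma-c_a=\gamma_jt^j+O(t^{j+1}),\qquad A[\gamma]-A[c_a]=j(j-1)\gamma_jt^{j-2}+O(t^{j-1}).
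\]
The two occurrences of $\gamma_j$ cancel in $u^*-U_j$, which is therefore $O(t^{j+1})$. The claim follows because $\pi$ is smooth.
\end{proof}

\begin{example}
In the statistical case $U_2(p,v;t)=p+tv+t^2v^2/(4p)$ is the curve of Theorem \ref{thm:known}. The next curve is
\[
U_3(p,v,a_2;t)=p+tv+t^2\Big(\frac{2a_2}{3}+\frac{v^2}{12p}\Big)+t^3\Big(\frac{va_2}{3p}-\frac{v^3}{12p^2}\Big).
\]
\end{example}

\textbf{Nested step sizes.} By Lemma \ref{lem:ladder}, $\gamma_j$ is the limit of a difference quotient which costs one projection. (Closest points are also used to estimate curvature in \cite{LT}.) We evaluate each quotient only once, at a step so small that its error is harmless in all later quotients. Nearly coincident nodes serve a similar purpose in the Runge--Kutta formulas of \cite{Ono}.

\vspace*{3mm}
\begin{algorithm}[H]
\SetKwInOut{Input}{Inputs}
\SetKwInOut{Output}{Output}
\DontPrintSemicolon
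\Input{$k\geq1$, $p\in\M$, and a small $v\in T_p\M$. If $v=0$, return $p$.}
\Output{A point $R_p(v)\in\M$.}
Set $a_0=p$, $a_1=v$ and $\epsilon=|v|^{2k}$.\;
\For{$j=2,\dots,k$}{
Set $t_j=\epsilon^{(k+1)^{k-j}}$ and $a=(a_0,\dots,a_{j-1})$.\;
Set $a_j=t_j^{-j}\big(\pi(U_j(a;t_j))-c_a(t_j)\big)$.\;}
Return $\pi(U_{k+1}(a_0,\dots,a_k;1))$.\;
\caption{A retraction from $k$ projections}\label{alg:one}
\end{algorithm}
\vspace*{3mm}

The next lemma controls the errors and shows that the divisions by $t_j$ preserve smoothness at $v=0$.

\begin{lemma}\label{lem:nested}
Let $s_1,\dots,s_m$ be smooth vector-valued functions of $(p,v)$. For $2\leq j\leq m$ let $G_j(p,s,t)$ be smooth near $(p,s_{j-1}(p,0),0)$, and suppose that
\[
G_j(p,s_{j-1}(p,v),t)=t^ks_j(p,v)+O(t^{k+1}).
\]
Put $t_j=\epsilon^{(k+1)^{m-j}}$, $\tilde s_1=s_1$ and $\tilde s_j=t_j^{-k}G_j(p,\tilde s_{j-1},t_j)$. Then $\tilde s_j=s_j+t_jb_j$, where $b_j$ is a smooth function of $(p,v,\epsilon)$ near $v=0$, $\epsilon=0$.
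\end{lemma}

\begin{proof}
Take $b_1=0$ and argue by induction. Since $t_{j-1}=t_j^{k+1}$, replacing $s_{j-1}$ by $s_{j-1}+t_{j-1}b_{j-1}$ changes $G_j(p,\cdot,t_j)$ by $t_j^{k+1}$ times a smooth function. By Taylor's theorem with integral remainder, the term $O(t_j^{k+1})$ has the same form. Now divide by $t_j^k$.
\end{proof}

\begin{theorem}\label{thm:upper}
In both the Euclidean and the statistical case, and for every $k\geq1$, Algorithm \ref{alg:one} evaluates $\pi$ at $k$ points and defines a retraction of order $k+1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ladder}, the hypothesis of Lemma \ref{lem:nested} holds with $m=k$, $s_j=(\gamma_0,\dots,\gamma_j)$ and
\[
G_j(p,a,t)=\big(t^ka,\ t^{k-j}\big(\pi(U_j(a;t))-c_a(t)\big)\big).
\]
Since $\epsilon=|v|^{2k}$ is smooth, the vectors $a_i$ and the output are smooth in $(p,v)$. Moreover $a_i=\gamma_i+O(|v|^{k+2})$ for all $i$, because $2k\geq k+2$ whenever the loop is not empty. Up to $O(|v|^{k+2})$, the output is thus $\pi(U_{k+1}(\gamma_0,\dots,\gamma_k;1))$. Replacing $v$ by $tv$ turns this point into $\pi(U_{k+1}(\gamma_0,\dots,\gamma_k;t))$. By Lemma \ref{lem:ladder} it equals $\gamma(t)+O(t^{k+2})$, uniformly for $|v|=1$.
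\end{proof}

\section{Tangent Spaces: One More Order}\label{sec:tangent}

In optimization the space $T_p\M$ is usually known, since it is needed to find a descent direction. We now use it to gain an order.

\textbf{Flat coordinates.} The map $\phi(x)=2\sqrt x$ is an isometry from the Fisher metric on $\R^n_{>0}$ to the standard metric. In the statistical case we replace $\M,p,v$ by $\phi(\M)$, $2\sqrt p$, $v/\sqrt p$ for the whole of this section, while $\pi$ still denotes the original estimator. In both cases let $P$ be the orthogonal projection onto $T_p\M$, let $Q=I-P$, and let $\rho$ be the closest point map of $\M$.

Given a guess $y$ for $\rho(w)$, one maximum likelihood estimate improves it. Define
\[
S(w,y)=\phi\Big(\pi\Big(\frac{w^2-(w-y)^2}{4}\Big)\Big),\qquad
\widetilde S(w,y)=S(w,y)+P\,\frac{(w-y)^2-(w-S(w,y))^2}{2p}.
\]
In the Euclidean case we simply put $S(w,y)=\widetilde S(w,y)=\pi(w)$.

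\begin{lemma}\label{lem:simulate}
Suppose that $w=p+O(t)$, $w-y=O(t^2)$ and $y=\rho(w)+O(t^j)$ with $j\geq2$. Then $S(w,y)=\rho(w)+O(t^{j+2})$ and $\widetilde S(w,y)=\rho(w)+O(t^{j+3})$.
\end{lemma}

\begin{proof}
Only the statistical case needs proof. Let $q=\rho(w)$ and $H(w,\sigma)=\phi(\pi((w^2-\sigma)/4))$. Under $\phi^{-1}$, the normal vector $w-q$ at $q$ corresponds to the Fisher normal vector $q(w-q)/2$ at $q^2/4$. The sum of this vector and its base point is $(w^2-(w-q)^2)/4$. Hence $H(w,(w-q)^2)=q$ by Lemma \ref{lem:projection}. The same lemma shows that $\partial H/\partial\sigma$ at $(p,0)$ is the map $\xi\mapsto-P(\xi/(2p))$. Since $(w-y)^2-(w-q)^2=O(t^{j+2})$, we get
\[
S(w,y)-q=-P\,\frac{(w-y)^2-(w-q)^2}{2p}+O(t^{j+3}).
\]
This proves the first claim. Replacing $q$ by $S(w,y)$ on the right changes that side by $O(t^{j+4})$, which proves the second.
\end{proof}

\textbf{The algorithm.} For a polynomial curve $c$ and $j\geq2$, put
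\[
D_j(c;t)=\widetilde S\Big(c(t)-\frac{t^2\ddot c(t)}{j(j-1)},\ c(t)\Big)-c(t).
\]
The normal and tangential parts of $D_j$ will give information about two consecutive Taylor coefficients. The last two projections are tuned to cancel one further term.

\vspace*{3mm}
\begin{algorithm}[H]
\SetKwInOut{Input}{Inputs}
\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\Input{$k\geq2$, $p\in\M$, $P$, and a small $v\in T_p\M$. If $v=0$, return $p$.}
\Output{A point $R_p(v)\in\M$, in flat coordinates.}
Set $c(t)=p+tv$ and $\epsilon=|v|^{2k}$.\;
\For{$j=2,\dots,k-1$}{
Set $t_j=\epsilon^{(k+1)^{k-1-j}}$ and $D=D_j(c;t_j)$.\;
Add $(t/t_j)^j\,QD+\frac{j-1}{j+1}(t/t_j)^{j+1}\,PD$ to $c(t)$.\;}
Set $\tau=\frac{k+1}{k+2}$ and $D=\tau^{-k}D_k(c;\tau)$.\;
Set $w=c(1)+\frac{\ddot c(1)}{k(k+1)}+\frac{2k}{k+1}\,QD+\frac{2(k-1)(k+2)}{(k+1)^2}\,PD$.\;
Return $S(w,c(1)+D)$.\;
\caption{A retraction from $k$ projections and $T_p\M$}\label{alg:two}
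\end{algorithm}
\vspace*{3mm}

\begin{theorem}\label{thm:upper-tangent}
In both the Euclidean and the statistical case, and for every $k\geq2$, Algorithm \ref{alg:two} evaluates $\pi$ at $k$ points and defines a retraction of order $k+2$.
\end{theorem}

\begin{proof}
Let $B=d^2\rho_p(v,\cdot)$. At every point of the form $p+tv+O(t^2)$ we have
\begin{equation}\label{eq:drho}
d\rho=P+tB+O(t^2).
\end{equation}
At $\gamma(t)$ the map $d\rho$ is idempotent. Hence $B=PB+BP$, that is, $BQ=PB$.

Let $c_j(t)=\sum_{i<j}\gamma_it^i+t^jP\gamma_j$. The point $\gamma-\frac{t^2\ddot\gamma}{j(j-1)}$ projects to $\gamma$, and $c_j-\frac{t^2\ddot c_j}{j(j-1)}$ exceeds it by
\[
\frac{2}{j-1}\,t^{j+1}\gamma_{j+1}+\Big(\frac{(j+1)(j+2)}{j(j-1)}-1\Big)t^{j+2}\gamma_{j+2}+O(t^{j+3}).
\]
From (\ref{eq:drho}) and Lemma \ref{lem:simulate} we obtain
\begin{equation}\label{eq:D}
\begin{split}
D_j(c_j;t)={}&t^jQ\gamma_j+t^{j+1}\Big(Q+\frac{j+1}{j-1}P\Big)\gamma_{j+1}\\
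&+t^{j+2}\Big(Q\gamma_{j+2}+\frac{(j+1)(j+2)}{j(j-1)}P\gamma_{j+2}+\frac{2}{j-1}B\gamma_{j+1}\Big)+O(t^{j+3}).
\end{split}
\end{equation}
The algorithm starts with $c=c_2$, because $\gamma_2$ is normal. By (\ref{eq:D}), pass $j$ of the loop turns the coefficients of $c_j$ into those of $c_{j+1}$ up to $O(t_j)$, and it divides by at most the $k$-th power of $t_j$. So Lemma \ref{lem:nested} applies with $m=k-1$ and with $s_j$ the coefficients of $c_{j+1}$. After the loop, $c$ is smooth in $(p,v)$ and equals $c_k+O(|v|^{k+3})$, since $2k\geq k+3$ whenever the loop is not empty. The remaining steps are smooth, so we may assume $c=c_k$.

Now replace $v$ by $tv$ with $|v|=1$, so that $D=\tau^{-k}D_k(c_k;\tau t)$. The point
\begin{align*}
w^*&=\gamma+\frac{t^2\ddot\gamma}{k(k+1)}\\
&=c_k+\frac{t^2\ddot c_k}{k(k+1)}+\frac{2k}{k+1}t^kQ\gamma_k+2t^{k+1}\gamma_{k+1}+\frac{2(k+1)}{k}t^{k+2}\gamma_{k+2}+O(t^{k+3})
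\end{align*}
projects to $\gamma(t)$. Inserting (\ref{eq:D}) in the definition of $w$ gives $w-w^*=t^{k+1}e_1+t^{k+2}e_2+O(t^{k+3})$, where
\[
e_1=-\frac{4}{k+2}\,Q\gamma_{k+1},\qquad Pe_2=\frac{4}{k+2}\,PB\gamma_{k+1}.
\]
By (\ref{eq:drho}) and $BQ=PB$,
\[
\rho(w)-\gamma(t)=t^{k+1}Pe_1+t^{k+2}(Pe_2+Be_1)+O(t^{k+3})=O(t^{k+3}).
\]
Finally, the guess $c_k(t)+D$ equals $\gamma(t)+O(t^{k+1})$. By Lemma \ref{lem:simulate} the output is $\rho(w)+O(t^{k+3})$.
\end{proof}

\begin{example}\label{ex:four}
In the Euclidean case, $k=2$ gives the fourth-order retraction
\[
R_p(v)=\pi\Big(p+v+\frac{64}{81}(3I-P)\,d\Big),\qquad d=\pi\Big(p+\frac34v\Big)-p-\frac34v.
\]
Take the plane curve $y=ax^2+bx^3$ with $p=0$ and $v=(h,0)$. The second point to be projected is
\[
\Big(h-\tfrac43a^2h^3-\tfrac52abh^4+O(h^5),\ \ \tfrac43ah^2+bh^3+O(h^4)\Big).
\]
Its projection has $x=h-\frac23a^2h^3-\frac32abh^4+O(h^5)$. This inverts the arc length $x+\frac23a^2x^3+\frac32abx^4+O(x^5)$, as the theorem predicts.
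\end{example}

\section{Optimality: Lower Bounds for All Methods}\label{sec:lower}

\begin{definition}
Fix $\delta>0$. A \emph{method with $k$ projections} is a deterministic rule which receives $p$ and a tangent vector, chooses data $u_1,\dots,u_k$ within distance $\delta$ of $p$, and returns a point of $\R^n$. It learns $\pi(u_j)$ after choosing $u_j$, and it receives no other information about $\M$.
\end{definition}

The radius $\delta$ keeps the data in the region where $\pi$ is well defined. We do not assume that the rule is continuous or that its output lies on $\M$. To defeat a method we build the manifold while the method runs, using directions orthogonal to the data seen so far. This is the resisting oracle technique of Nemirovski and Yudin \cite{NY}, and our first construction is a geometric version of the zero-chains in \cite{CDHS}.

\textbf{Exponential coordinates.} We write the proofs for the statistical case. Partition $\{1,\dots,n\}$ into \textit{blocks}, and let $H_\B$ be the space of vectors supported on the block $\B$ whose entries sum to zero. One block has size two, and we fix a unit vector $T$ in its space. Our models are $\M=\mu(\Theta)$, where
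\[
\mu(\theta)=\frac{e^\theta}{\sum_ie^{\theta_i}}
\]
and $\Theta\subset\bigoplus_\B H_\B$ is a submanifold tangent to $T$ at $0$. We take $p=\mu(0)$ and $v=T/n$. Scaling the data does not change $\pi$, so we normalize them to have sum one.

The tangent vectors of $\M$ at $q=\mu(\theta)$ are $q(\xi-q\cdot\xi)$ with $\xi\in T_\theta\Theta$. The Fisher product of such a vector with $w$ is $\xi\cdot(w-q\sum_iw_i)$. Hence the condition $u-q\in N_q\M$ of Lemma \ref{lem:projection} reads
\begin{equation}\label{eq:score}
(u-q)\cdot\xi=0\quad\text{for all }\xi\in T_\theta\Theta .
\end{equation}
Next write the geodesic as $\gamma(s)=\exp_p(sv)=e^{\theta(s)-\lambda(s)}$ with $\theta(s)\in\Theta$ and $\lambda(s)\in\R$. Then $A[\gamma]=\gamma\,\big(\ddot\theta-\ddot\lambda+\frac12(\dot\theta-\dot\lambda)^2\big)$. The geodesic equation says that $\alpha\cdot\xi=0$ for all $\xi\in T_\theta\Theta$, where
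\[
\alpha=n\Big(A[\gamma]-\gamma\sum_iA[\gamma]_i\Big)=g\,e^\theta\Big(\ddot\theta+\tfrac12\dot\theta^2+g_1\dot\theta+g_0\Big).
\]
Here $g,g_0,g_1$ are smooth scalar functions of $s$, and $g(0)=1$. Let a subscript $\B$ denote orthogonal projection onto $H_\B$. This projection kills constant vectors, so
\begin{equation}\label{eq:block}
\alpha_\B=g\,\big(\ddot\theta_\B+g_1\dot\theta_\B+g_0\theta_\B\big)+O\big(|\theta_\B||\ddot\theta_\B|+|\dot\theta_\B|^2+|\theta_\B|^2\big).
\end{equation}
For the Euclidean case, replace $\mu(\theta)$ and $e^\theta$ by $\theta$, replace $\sum_ie^{\theta_i}$ and its logarithm by $|\theta|^2/2$, and omit the normalization of the data and the factors $1/n$. Then (\ref{eq:score}) holds, and (\ref{eq:block}) holds with $\alpha=\ddot\theta$. The proofs below need no other change.

\subsection{Projections alone}

\begin{theorem}\label{thm:lower}
Let $k\geq1$. In both the Euclidean and the statistical case there are a compact family of manifolds with a common point $p$ and a common tangent vector $v$, and constants $\delta,c_0,h_0>0$, with the following property. For every $0<h<h_0$ and every method with $k$ projections, there is a member of the family on which the output for $(p,hv)$ has distance at least $c_0h^{k+2}$ from $\exp_p(hv)$.
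\end{theorem}

\begin{proof}
Take blocks $\B_1,\dots,\B_{k+1}$ of size $k+3$. The family is parametrized by the choice of an orthonormal pair $X_j,Y_j$ in each $H_{\B_j}$. The manifold $\Theta$ has coordinates $(t,x_1,\dots,x_{k+1})\in\R^{k+2}$ and consists of the points
\begin{gather*}
\theta=tT+\sum_j\theta^{(j)},\qquad\theta^{(j)}=x_jX_j+y_jY_j,\qquad y_j=\psi_{j-1}+tx_j,\\
\text{where}\quad\psi_0=t^2,\qquad \psi_j=e^{\theta^{(j)}}\cdot(X_j+tY_j)=x_j+ty_j+O(|\theta^{(j)}|^2).
\end{gather*}

\textit{Each projection reveals one block.} Suppose that $u$ is orthogonal to $X_j,Y_j$ for all $j\geq i$. We claim that $\pi(u)$ does not depend on the pairs with $j>i$. We have $\ell_u(\mu(\theta))=u\cdot\theta-\log\sum_l e^{\theta_l}$. Once $t,x_1,\dots,x_{i-1}$ are fixed, it remains to minimize the sum of $e^{\theta_l}$ over the blocks $\B_i,\dots,\B_{k+1}$. The sum over $\B_i$ is a strictly convex, coercive function of $x_i$ with derivative $\psi_i$, so it is least exactly when $\psi_i=0$. By Jensen's inequality, the sum over a later block $\B_j$ is least exactly when $\theta^{(j)}=0$. These minima are attained together, since $\psi_i=0$ and $x_{i+1}=\dots=x_{k+1}=0$ give $\theta^{(j)}=0$ for all $j>i$. The claim follows.

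When the method presents $u_j$, choose $X_j,Y_j$ orthogonal to $u_1,\dots,u_j$. This is possible because $\dim H_{\B_j}=k+2$. All later pairs will be orthogonal to $u_j$ as well, so the answer $\pi(u_j)$ is already determined. At the end, choose $X_{k+1},Y_{k+1}$ orthogonal to all the data. The method receives the same answers on the two models with last pairs $(X_{k+1},\pm Y_{k+1})$.

\textit{The geodesic reaches the last block.} Along the geodesic $t=s+O(s^2)$ and $\theta^{(i)}=O(s^2)$. Write $\alpha^{(i)}=\alpha_{\B_i}$, and read terms with index $k+2$ as zero. Differentiating the parametrization shows that $\partial\theta/\partial x_i$ is $X_i+tY_i+Y_{i+1}$ plus a vector of size $O(s)$ in the blocks after $\B_i$. Therefore
\begin{equation}\label{eq:chain}
\alpha^{(i)}\cdot(X_i+tY_i)+\alpha^{(i+1)}\cdot Y_{i+1}=O\Big(|s|\sum_{l>i}|\alpha^{(l)}|\Big).
\end{equation}
We show by induction on $j$ that
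\[
\theta^{(i)}=O(s^{j+1})\ \text{ for all } i\geq j,\qquad y_j=b_js^{j+1}+O(s^{j+2}),\qquad b_j=\frac{2}{(j+1)!}.
\]
All functions are smooth, so these expansions may be differentiated. The case $j=1$ is clear. Assume the statement for some $j\leq k$ and let $i\geq j$. Equations (\ref{eq:block}) and (\ref{eq:chain}) give $\ddot x_i+\ddot y_{i+1}=O(s^j)$, hence $x_i+y_{i+1}=O(s^{j+2})$. For $i\leq k$ the definition of $\Theta$ gives $y_{i+1}=x_i+O(s^{j+2})$. Thus $x_i$ and $y_{i+1}$ are $O(s^{j+2})$ for all $i\geq j$.

Let $a_j$ and $b_{j+1}$ be the coefficients of $s^{j+2}$ in $x_j$ and $y_{j+1}$. The definition of $\Theta$ gives $b_{j+1}=a_j+b_j$. Since $2j\geq j+1$, equation (\ref{eq:block}) gives $\alpha^{(j)}\cdot X_j=\ddot x_j+O(s^{j+1})$. Comparing coefficients of $s^j$ in (\ref{eq:chain}) with $i=j$, we find
\[
(j+2)(j+1)(a_j+b_{j+1})+(j+1)j\,b_j=0.
\]
Eliminating $a_j$ yields $b_{j+1}=b_j/(j+2)$, which completes the induction.

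On the two final models we therefore have
\[
\exp_p(hv)\cdot Y_{k+1}=\pm\frac{2h^{k+2}}{n\,(k+2)!}+O(h^{k+3}),
\]
with a remainder that is uniform by compactness. The method returns the same point on both, so it errs by at least $c_0h^{k+2}$ on one of them.
\end{proof}

\subsection{Projections and the tangent space}

The models just used have different tangent spaces at $p$, so they say nothing about Algorithm \ref{alg:two}. For the second lower bound we show that a method of higher order would force many integrals to vanish. The following lemma will supply the contradiction. All integrals are over $0\leq\tau\leq1$.

\begin{lemma}\label{lem:algebra}
Let $m\geq1$ and $N\geq0$. Let $f,l_1,\dots,l_N$ be nonzero real polynomials in $\tau$ with $\deg f\leq2$ and $\deg l_j\leq1$. Put $Z_a=\tau^mf\,l_1\cdots l_a$ and $\Phi_a=\tau(\tau-1)\,l_{a+1}\cdots l_N$. Then it is impossible that $Z_N(1)=0$ and
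\[
\int\Phi_aZ_a''=\int\tau\Phi_aZ_a''=\int\Phi_a\,(\tau Z_a)''=0\qquad\text{for all }0\leq a\leq N.
\]
\end{lemma}

\begin{proof}
Suppose these conditions hold. After discarding constant factors we may assume $l_j=\tau-\tau_j$. The product $\Omega=\Phi_aZ_a$ does not depend on $a$. Write $\Lambda(g)=\int\Omega g$.

If $Z(0)=Z(1)=0$, integration by parts gives
\begin{equation}\label{eq:parts}
\int\tau(\tau-1)Z''=2\int Z.
\end{equation}
So the conditions for $a=N$ give $\int Z_N=\int\tau Z_N=0$, and hence $\Lambda(1/\tau)=\Lambda(1/(\tau-1))=0$. Subtracting the second condition from the third gives $\Lambda(Z_a'/Z_a)=0$. Taking differences in $a$, we get $\Lambda(1/l_j)=0$ for every $j$.

Suppose that some $\tau_j$ equals $1$, and let $j$ be the last such index. The first condition for $a=j$, minus the same condition for $a=j-1$, gives the first of the identities
\[
\Lambda\Big(\frac{Z_{j-1}'}{(\tau-1)Z_{j-1}}\Big)=0,\qquad
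\Lambda\Big(\frac{Z_N'}{(\tau-1)Z_N}\Big)=\int\tau Z_N'=Z_N(1)-\int Z_N=0.
\]
Their difference is $\sum_{i\geq j}\Lambda\big(1/((\tau-1)l_i)\big)=0$. The terms with $i>j$ vanish by partial fractions, so $\Lambda(1/(\tau-1)^2)=0$.

Let $\Sigma$ be the set of roots of $l_1\cdots l_N$ in $(0,1)$ which have odd multiplicity, and put
\[
g=\frac{f}{\tau(\tau-1)^2\prod_{\sigma\in\Sigma}(\tau-\sigma)}.
\]
This rational function vanishes at infinity. If it has a double pole at $1$, then $f(1)\neq0$, and $Z_N(1)=0$ forces some $\tau_j=1$. Thus $\Lambda$ kills every term of the partial fraction expansion of $g$, and $\int\Omega g=0$. But $\Omega g$ is a nonzero polynomial which does not change sign on $(0,1)$, a contradiction.
\end{proof}

The proof of the next theorem exploits the fact that the first projection made at a distance comparable to $h$ from $p$ must miss the geodesic. The inaccuracy of an early stage plays a similar role in Butcher's barriers for Runge--Kutta methods \cite{Butcher}.

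\begin{theorem}\label{thm:lower-tangent}
For every $k\geq1$, Theorem \ref{thm:lower} holds with $c_0h^{k+3}$ in place of $c_0h^{k+2}$ for a compact family whose members all have the same tangent space at $p$. In particular, this bound applies to methods which know $T_p\M$.
\end{theorem}

\begin{proof}
\textit{Step 1: the family.} Take $k+1$ blocks, whose spaces $H_\B$ we call $V_0,\dots,V_k$, and $k^2+2$ further \textit{normal} blocks. All have size $k+2$, so each of their spaces contains a unit vector orthogonal to any $k$ given vectors. Choose unit vectors $X_b\in V_b$, and for $x_b\in V_b$ put
\[
\varphi_b=e^{x_b}\cdot X_b=x_b\cdot X_b+O(|x_b|^2).
\]
To each normal block assign a function $F$ and a unit vector $Y_F$ in the space of that block. Let $\Theta$ be the graph
\[
\theta=tT+\sum_bx_b+\sum_FF\,Y_F,\qquad F=z_F(t)+\sum_bJ_{F,b}(t)\,\varphi_b .
\]
Here $z_F$ and $J_{F,b}$ are polynomials of degree at most $k+2$, divisible by $t^2$ and by $t$ respectively. We bound their coefficients by a constant depending only on $k$, large enough for the choices below when $h\leq1$. This is a compact family, and $T_0\Theta=\R T\oplus\bigoplus_bV_b$ for all its members.

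\textit{Step 2: answering the method.} Fix $h$ and a method. At first all $F$ are zero, except that one block carries $z_0=t^2$, which we call the \textit{probe of level $0$}. To \textit{install} a function $F$ at stage $j$ means to assign it to an unused normal block, with $Y_F$ orthogonal to $u_1,\dots,u_j$. If $F$ vanishes at an earlier answer $q_i$, then that answer stays correct. Indeed, $q_i$ remains on the model, we have $(u_i-q_i)\cdot Y_F=0$, and tangent vectors change only by multiples of $Y_F$. So (\ref{eq:score}) persists, and Lemma \ref{lem:projection} applies.

Stage $j$ begins when the method presents $u_j$.
\begin{enumerate}
\item Choose $X_j$ orthogonal to $u_1,\dots,u_j$. No function depends on $x_j$ yet, so $X_j$ is everywhere tangent to $\Theta$. By (\ref{eq:score}), $\varphi_j$ vanishes at $q_1,\dots,q_{j-1}$. Install $E_j=z_{j-1}+t\varphi_j$.
\item Answer with $q_j=\pi(u_j)$ for the current model, and let $t_j$ be its $t$-coordinate. Choose a linear polynomial $l_j$ with unit coefficient vector and $l_j(t_j/h)=0$. Put $L_j(t)=h\,l_j(t/h)$ and $z_j=z_{j-1}L_j$.
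\item If $j\geq3$, let $b=j-2$. Choose a polynomial $f_b$ of degree at most two and a number $\kappa_b$, together forming a unit vector in $\R^4$, such that
\[
\zeta_b=z_{b-1}(t)\,h^2f_b(t/h)+\kappa_b\,t\varphi_b
\]
vanishes at $q_b,q_{b+1},q_{b+2}$. These are three homogeneous linear conditions. Both summands of $\zeta_b$ vanish at $q_1,\dots,q_{b-1}$.
\item Install the \textit{probes of level $j$}. These are $z_j$ and the functions $t^e\zeta_bL_{b+3}\cdots L_j$ for $e\in\{0,1\}$ and $1\leq b\leq j-2$.
\end{enumerate}
Every function vanishes at all answers given before it is installed.

When $q_b$ is computed, only $E_b$ depends on $x_b$. Apply (\ref{eq:score}) to the derivative of $\theta$ in the direction $X_b$, which is orthogonal to $u_b$. Writing $Y=Y_{E_b}$, we get
\[
\varphi_b+t\,(\partial_{X_b}\varphi_b)\,\big(e^{E_bY}\cdot Y\big)=0\quad\text{at }q_b .
\]
Since $q_b=p+O(\delta)$, this says $\varphi_b=-(1+O(\delta))\,t\,(z_{b-1}+t\varphi_b)$. We fix $\delta$, depending only on $k$, so small that
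\begin{equation}\label{eq:miss}
\varphi_b(q_b)=-(1+\eta_b)\,t_b\,z_{b-1}(t_b)\quad\text{with }|\eta_b|\leq 1/k .
\end{equation}

\textit{Step 3: models with the same answers.} Give $t$ and $h$ weight one, and give $\varphi_b$ weight $b+2$ for $b\geq1$. Every installed function is then homogeneous. We have $\wt E_b=b+1$, and the probes of level $a$ have weights $a+2$ and $a+1+e$ respectively. After stage $k$, we make one change of either of the following kinds.
\begin{enumerate}
\item[(i)] Replace a probe $F$ of level $k$ by $\pm F$.
\item[(ii)] Take a probe $F$ of level $a$ and $J=t^{1+e'}L_{a+1}\cdots L_k$, where $e'\in\{0,1\}$ and $\wt F+\wt J\leq k+3$. Choose $X_0$ orthogonal to all the data, and replace $F$ by $F\pm J\varphi_0$. We keep the weight of $F$ and put $\wt\varphi_0=\wt F+\wt J$.
\end{enumerate}
Neither change affects the answers. This is clear for (i). In (ii), $\varphi_0$ vanishes at every $q_i$, by the argument of item 1 above. For $i\leq a$ we have $(u_i-q_i)\cdot Y_F=0$. For $i>a$ both factors of $J\varphi_0$ vanish at $q_i$, so the tangent space there is unchanged. Hence (\ref{eq:score}) persists, and the method returns the same point for both signs.

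Suppose that the theorem fails. Then there are a sequence $h\to0$ and corresponding methods whose worst error on the family is $o(h^{k+3})$. Pass to a subsequence along which all $l_j,f_b,\kappa_b$ converge. From now on these symbols denote the limits.

\textit{Step 4: the geodesics.} Fix one of the finitely many changes in Step 3. Regard all quantities along the geodesic as functions of $\tau=s/h\in[0,1]$, and let $\|\cdot\|$ be the $C^2$ norm in $\tau$. We have $\|t/h-\tau\|=O(h)$. Each $x_b$ and each $F$ vanishes at $\tau=0$ together with its first derivative, and has norm $O(h^2)$. For their blocks, (\ref{eq:block}) gives $h^2\alpha_\B=\theta_\B''+O(h\|\theta_\B\|)$. The geodesic equation for the coordinate $x_b$ therefore reads
\begin{equation}\label{eq:xb}
x_b''+X_b\sum_FJ_{F,b}\,F''=O\Big(h\|x_b\|+h\sum_F\|J_{F,b}\|\,\|F\|\Big).
\end{equation}
From this equation and the definition of $F$ we get
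\[
\|x_b\|=O\Big(\sum_F\|J_{F,b}\|\,\|F\|\Big),\qquad
\|F\|=O\Big(h^{\wt F}+\sum_b\|J_{F,b}\|\,\|x_b\|\Big).
\]
By construction, each nonzero $J_{F,b}$ has weight $|\wt F-\wt\varphi_b|\geq1$. Induction on $i\geq2$ now gives $\|x_b\|=O(h^{\min(i,\wt\varphi_b)})$ and $\|F\|=O(h^{\min(i,\wt F)})$. Hence $\|x_b\|=O(h^{\wt\varphi_b})$ and $\|F\|=O(h^{\wt F})$. (Under a change of kind (i), $x_0=0$.)

Let a bar denote the $C^2$ limit of a quantity after dividing it by $h$ to the power of its weight. The terms $t\varphi_b$ in $E_b$ and $J\varphi_0$ in (ii) have higher weight than the functions containing them, so they disappear in the limit. For $b\geq1$, only $F=E_b$ contributes to (\ref{eq:xb}) at weight $b+2$. Thus the limits exist, and
\begin{equation}\label{eq:limits}
\bar z_a=\tau^2l_1\cdots l_a,\qquad
\bar\varphi_b''=-\tau\bar z_{b-1}'',\qquad
\bar\zeta_b=\bar z_{b-1}f_b+\kappa_b\tau\bar\varphi_b,\qquad
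\bar\varphi_0''=\mp\bar J\bar F'' .
\end{equation}
Each $\bar\varphi_b$ has zero initial value and derivative.

In (i) we have $\exp_p(hv)\cdot Y_F=\pm h^{\wt F}(\bar F(1)+o(1))/n$. In (ii) we have $\exp_p(hv)\cdot X_0=h^{\wt\varphi_0}(\bar\varphi_0(1)+o(1))/n$. Both weights are at most $k+3$, while the endpoints for the two signs lie within $o(h^{k+3})$ of the same output. Consequently
\begin{equation}\label{eq:conditions}
\bar F(1)=0\ \text{ for all $F$ in (i)},\qquad\int(1-\tau)\bar J\bar F''=0\ \text{ for all $(F,J)$ in (ii)}.
\end{equation}

\textit{Step 5: the contradiction.} Taking $F=z_k$ and $J=t$, and using (\ref{eq:parts}), we find $\bar z_k(1)=\int\bar z_k=0$. For $k=1$ this is already impossible, since $\bar z_1$ would be a nonzero multiple of $\tau^2(1-\tau)$. Let $k\geq2$.

Suppose first that $l_1,\dots,l_{k-2}$ are all monomials, where constants count as monomials. Then $\bar z_{k-2}=\pm\tau^m$ with $m\geq2$. Put $\chi=l_{k-1}l_k$, so that $\chi(1)=\int\tau^m\chi=0$. The probe $z_{k-2}$ with $J=tL_{k-1}L_k$ gives $\int(1-\tau)\tau^{m-1}\chi=0$. Hence $\int\tau^{m-1}\chi\, l=0$ for every $l$ of degree at most one. For $l=\chi/(1-\tau)$ this integral is positive, a contradiction.

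Otherwise let $b\leq k-2$ be the first index for which $l_b$ is not a monomial. Then $t_b/h$ converges to a real number $\tau_b\neq0$, and $\bar z_{b-1}=\pm\tau^m$ with $2\leq m\leq k-1$. By (\ref{eq:limits}),
\[
\bar\varphi_b=-\frac{m-1}{m+1}\,\tau\,\bar z_{b-1},\qquad
\bar\zeta_b=\pm\tau^mf,\qquad\text{where } f=f_b-\frac{m-1}{m+1}\,\kappa_b\tau^2 .
\]
We claim that $f\neq0$. For small $h$ we have $z_{b-1}(t_b)\neq0$. So $\zeta_b(q_b)=0$ and (\ref{eq:miss}) give, in the limit,
\[
|f_b(\tau_b)-\kappa_b\tau_b^2|\leq|\kappa_b|\,\tau_b^2/k .
\]
If $f=0$, then $\kappa_b\neq0$ because $(f_b,\kappa_b)$ is a unit vector. The inequality then becomes $2/(m+1)\leq1/k$, which is false. This proves the claim.

Finally, apply (\ref{eq:conditions}) to the probes $t^e\zeta_bL_{b+3}\cdots L_a$ for $b+2\leq a\leq k$. For them $\wt F+\wt J=k+2+e+e'$, so $(e,e')=(0,0)$, $(0,1)$ and $(1,0)$ are all allowed in (ii). Together with (i), these give exactly the conditions of Lemma \ref{lem:algebra} for $f$ and $l_{b+3},\dots,l_k$. That lemma shows that they cannot hold.
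\end{proof}

Combining the four theorems determines the cost of each order.

\begin{corollary}
Consider methods which give a retraction of order $r$ on all submanifolds of Euclidean space, or on all smooth statistical models, uniformly on compact families. For $r\geq2$, the least number of projections such a method needs is $r-1$. If $T_p\M$ is known and $r\geq4$, it is $r-2$.
\end{corollary}

\begin{remark}
These results count exact projections. The nested steps $t_j$ become very small as $k$ grows, so the loops in both algorithms call for extended precision. Algorithm \ref{alg:two} with $k=2$, which includes Example \ref{ex:four}, has no such steps. The lower bounds use ambient dimensions $O(k^2)$ and $O(k^3)$ respectively. They do not exclude higher orders in a fixed small dimension, or on particular manifolds such as those of \cite{GL}.
\end{remark}

{\footnotesize
\begin{thebibliography}{99}

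\bibitem{AM} P.-A. Absil and J. Malick. Projection-like retractions on matrix manifolds. \emph{SIAM J. Optim.}, 22(1):135--158, 2012.

\bibitem{Butcher} J. C. Butcher. On the attainable order of Runge--Kutta methods. \emph{Math. Comp.}, 19:408--417, 1965.

\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{CHH} S. Chen, Y. He, and W. Huang. Retractions by alternating projections. arXiv:2605.17384, 2026.

\bibitem{GL} E. S. Gawlik and M. Leok. High-order retractions on matrix manifolds using projected polynomials. \emph{SIAM J. Matrix Anal. Appl.}, 39(2):801--828, 2018.

\bibitem{GuLo} D. H. Gutman and G. Lobo. An invitation to higher-order Riemannian optimization: optimal and implementable methods. arXiv:2601.22126, 2026.

\bibitem{HLW} E. Hairer, C. Lubich, and G. Wanner. \emph{Geometric Numerical Integration}. Springer, second edition, 2006.

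\bibitem{HH} A. Heaton and M. Himmelmann. Computing Euclidean distance and maximum likelihood retraction maps for constrained optimization. arXiv:2206.14106, 2022.

\bibitem{LT} L. Liu and Y.-H. R. Tsai. Extrinsic curvature estimation by closest point projection of rays. arXiv:2610.33943, 2026.

\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Ono} H. Ono. Five and six stage Runge--Kutta type formulas of orders numerically five and six. \emph{J. Inform. Process.}, 12, 1989.

\bibitem{Zhang} R. Zhang. Newton retraction as approximate geodesics on submanifolds. arXiv:2006.14751, 2020.

\end{thebibliography}
}

\end{document}
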